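# Sampling and Volume under the Exactness Condition for the Generalized Extended Trust Region Subproblem

Claude

*Autonomous unpublished manuscript*

**Abstract.** Jiang and Li gave a recession condition for exactness of the semidefinite programming (SDP) relaxation when a quadratic function is minimized subject to one possibly nonconvex quadratic constraint and a conic linear constraint. We ask whether this condition also makes the nonconvex sublevel sets of the problem easy to sample and to measure, and we show that it does. Given the recession directions and balls inside and around a sublevel set, we sample from it, approximate its volume, and do the same for its Gibbs measure at any temperature. In real arithmetic with a membership oracle, the cost is polynomial in the dimension, in the logarithm of the conditioning of the data, and in $\log(1/\varepsilon)$ for sampling or $1/\varepsilon$ for integration. The proof folds the set at most twice onto a convex body. Two folds are the limit: with three, exponentially many queries can be necessary. Volume approximation is also NP-hard for diagonal programs with three quadratic constraints and additional linear inequalities, even when they satisfy the exactness condition of Jiang and Li for diagonal programs.

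**Keywords:** extended trust region subproblem • hidden convexity • volume computation • nonconvex sampling

## 1. Introduction

This paper concerns the quadratically constrained quadratic program (QCQP)

$$
\begin{aligned}
\min\quad & f_1(z):=\tfrac12 z^TCz+c^Tz\\
\text{s.t.}\quad & f_2(z):=\tfrac12 z^TBz+b^Tz+e\le 0,\\
& z\in X:=\{z\in\mathbb R^n: A^Tz-d\le_{\mathcal K}0\},
\end{aligned}\tag{P}
$$

and its sublevel sets

$$\Omega(t)=\{z\in X: f_1(z)\le t,\ f_2(z)\le0\}.$$

The symmetric matrices $C$ and $B$ may both be indefinite, and $\mathcal K$ is a closed convex cone of any dimension. Problem (P) is the *generalized extended trust region subproblem* (GETRS). When $f_2\le 0$ describes a ball and $X$ is a polyhedron, it is the *extended trust region subproblem* (ETRS).

Both problems are NP-hard, and much work has gone into conditions under which their SDP relaxations are exact. Jeyakumar and Li [11] gave a dimension condition for the ETRS. Locatelli [13] and Ho-Nguyen and Kılınç-Karzan [10] weakened it to the existence of a suitable eigenvector in the recession cone of $X$. Jiang and Li [12] extended this to the GETRS by asking for one such vector at each endpoint of the interval

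$$I_{PSD}=\{\lambda\ge0: C+\lambda B\succeq0\}.$$

They also gave an exactness condition for diagonal QCQPs, which refines the feasibility number of Burer and Ye [4].

These results reduce the question of whether $\Omega(t)$ is empty to convex optimization. For a convex body one can do much more, namely draw a nearly uniform point and approximate the volume (Dyer et al. [7], Lovász and Vempala [14]). The condition of [12] does not involve $t$, $e$, or $d$, which suggests that it controls the entire sublevel set and not only the optimum. We therefore ask: *does the exactness condition also allow us to sample the near-optimal solutions and to measure how many there are?*

The nonconvex samplers known to us do not answer this question. Chandrasekaran et al. [6] treat star-shaped bodies with a large kernel, and Abbasi-Yadkori et al. [1] treat smooth measure-preserving images of convex bodies. Vempala and Wibisono [15] require a Poincaré inequality, a volume growth bound, and a warm start. In contrast, $\Omega(t)$ may be disconnected, as for $f_1=-z^2$, $f_2=z^2-1$, $t=-1/4$ on the line. It may also be curved and exponentially thin. Ge et al. [8] sample the density proportional to $\exp(z^TCz)$ on the whole sphere, with no side constraints, in time polynomial in the dimension and the spectral range of $C$. Calès et al. [5] study nonconvex bodies bounded by ellipsoids and hyperplanes experimentally.

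We obtain the following answers.

1. Under the condition of [12], sampling and integration over $\Omega(t)$ take polynomial time in the oracle model of Section 2.1, for the uniform measure and for every Gibbs measure (Theorem 2.2). The input includes the recession directions and balls inside and around $\Omega(t)$. The number of linear constraints is unrestricted.
2. The algorithm works for every set that can be folded onto a convex body in at most two directions (Theorem 2.1). For three directions there is an exponential lower bound in the same model (Theorem 3.1).
3. Exactness alone is not enough. Volume approximation is NP-hard under the condition of [12] for diagonal QCQPs (Theorem 3.2), and for ETRS instances whose SDP relaxation happens to be exact (Proposition 3.1).

The fold is a variant of the squaring substitution of Ben-Tal and Teboulle [2]. It uses the two extreme generalized eigenvectors, as does the convex hull description of Wang and Kılınç-Karzan [16] for the case $X=\mathbb R^n$. For integration, the difficulty is the Jacobian of the fold. Each direction contributes an inverse square root singularity at the boundary of the convex body. Two such singularities diverge at most logarithmically, and we cancel them by resampling along rays. Three can concentrate almost all the volume in a place that is hard to find.

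Section 2 develops the fold and the algorithm. Section 3 proves the lower bounds, and Section 4 concludes.

### 1.1. Notation

We write $\mathbb B(z,r)$ for a closed Euclidean ball. Squares, square roots, absolute values, and inequalities of vectors are taken componentwise. An *$\varepsilon$-sample* from a distribution is a random point whose law is within total variation distance $\varepsilon$ of it. An *$\varepsilon$-estimate* of a positive number has relative error at most $\varepsilon$. Throughout, $0<\varepsilon\le1/2$.

## 2. Folding and Sampling for the GETRS

We first fix the assumptions and then fold $\Omega(t)$ onto a convex body. Section 2.3 gives the sampler, and Section 2.4 applies it to (P).

### 2.1. Blanket Assumptions

Let $\lambda_1\le\lambda_2$ be the endpoints of $I_{PSD}$, where $\lambda_2=\infty$ is allowed. Call $i\in\{1,2\}$ *active* if $0<\lambda_i<\infty$.

**Condition 2.1.** *The interval $I_{PSD}$ has nonempty interior. For each active $i$ there is a vector $y_i\notin\mathrm{Null}(C)\cap\mathrm{Null}(B)$ with*

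$$(C+\lambda_iB)y_i=0,\qquad A^Ty_i\le_{\mathcal K}0,\qquad (c+\lambda_ib)^Ty_i\le0 .$$

This is condition 2.2 of [12], except that we require nothing at an endpoint equal to zero. At an active endpoint, $\mathrm{Null}(C+\lambda_iB)$ is strictly larger than the common null space, so their condition does supply $y_i$.

**Assumption 2.1.** *We are given the coefficients of $f_1$ and $f_2$, the level $t$, a membership oracle for $X$, the pairs $(\lambda_i,y_i)$ for active $i$, and $z_0,r,R$ with $\mathbb B(z_0,r)\subseteq\Omega(t)\subseteq\mathbb B(0,R)$.*

Finding the pairs $(\lambda_i,y_i)$ amounts to generalized eigenvalue computations and conic feasibility problems [12]. Let $L\ge2$ be such that $2^L$ bounds

$$n,\ \|C\|,\ \|B\|,\ \|c\|,\ \|b\|,\ |e|,\ |t|,\ R,\ \frac1r,\ \frac1{\lambda_2-\lambda_1},\quad\text{and}\quad \lambda_i,\ \frac{\|y_i\|^2}{|y_i^TBy_i|}\ \text{ for active } i.$$

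We show below that $y_i^TBy_i\neq0$. As is customary for volume algorithms, *time* counts oracle calls and operations on real numbers, including square roots, exponentials, logarithms, and uniform random draws. We do not track rounding errors.

We use the following known results.

**Lemma 2.1** ([7, 9, 14]). *Let a convex body $D\subset\mathbb R^n$ be given by a membership oracle and by $p_0,r',R'$ with $\mathbb B(p_0,r')\subseteq D\subseteq\mathbb B(p_0,R')$. Each task below takes time polynomial in $n$, $\log(R'/r')$, and the quantity in parentheses.*

1. *Draw an $\varepsilon$-sample from the uniform distribution on $D$ $(\log(1/\varepsilon))$.*
2. *Compute an $\varepsilon$-estimate of $\operatorname{vol}D$ with probability at least $9/10$ $(1/\varepsilon)$.*
3. *Given an evaluation oracle for a continuous convex $\psi:D\to[-1,1]$, find $p\in D$ with $\psi(p)\le\min_D\psi+\varepsilon$ $(\log(1/\varepsilon))$.*

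Part 1 is hit-and-run [14] after rounding $D$ [9, section 4.6]. Part 2 is due to [7]. Part 3 is the ellipsoid method [9, section 4.3] applied to a truncated epigraph.

### 2.2. Folding the Sublevel Sets

**Definition 2.1.** A set $\Omega\subseteq\mathbb R^k\times\mathbb R^{n-k}$ is *$k$-foldable* if

$$\Omega=\{(x,u):(x,u,\,x^2+q(u))\in M\},$$

where $q_1,\dots,q_k$ are convex quadratic functions and $M$ is a closed convex set such that $(x,u,w)\in M$ and $x'\ge x$ imply $(x',u,w)\in M$.

**Proposition 2.1.** *Suppose that Condition 2.1 holds, and let $k\le2$ be the number of active indices. There are affine coordinates $(x,u)$ in which every $\Omega(t)$ is $k$-foldable and*

$$f_j=F_j(x,u,\,x^2+q(u)),\qquad j=1,2,$$

*with $F_j$ jointly convex and nonincreasing in $x$. Under Assumption 2.1, the change of coordinates, its inverse, and $q$ can be computed in polynomial time, and their coefficients are at most $2^{O(L)}$ in absolute value.*

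**Proof.** Take $\gamma\in\operatorname{int}I_{PSD}$ and suppose that $(C+\gamma B)y=0$. Because $C+\gamma'B\succeq0$ for $\gamma'$ on both sides of $\gamma$, we have $y^TBy=0$. Then $y$ is a null vector of each of these matrices, so $By=Cy=0$. It follows that, for active $i$,

$$0<y_i^T(C+\gamma B)y_i=(\gamma-\lambda_i)\,y_i^TBy_i .$$

We may thus rescale $y_i$ by a positive factor so that $y_i^TBy_i=2\sigma_i$, where $\sigma_1=1$ and $\sigma_2=-1$. If both indices are active, then $\lambda_1y_1^TBy_2=-y_1^TCy_2=\lambda_2y_1^TBy_2$, and hence $y_1^TBy_2=y_1^TCy_2=0$.

Parametrize the affine subspace $\{\zeta:y_i^T(B\zeta+b)=0\text{ for active }i\}$ isometrically by $\zeta(u)$, with $\zeta(0)$ its point of least norm. Every $z$ has a unique expression

$$z=\zeta(u)+\sum_i x_iy_i,\qquad x_i=\tfrac12\sigma_i\,y_i^T(Bz+b),$$

where sums run over active indices. Put $\varphi_j(u)=f_j(\zeta(u))$ and $a_i=-(c+\lambda_ib)^Ty_i\ge0$. Because $y_i^T(C\zeta(u)+c)=-a_i$, expansion gives

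$$f_1=\varphi_1(u)-\sum_i(\lambda_i\sigma_ix_i^2+a_ix_i),\qquad f_2=\varphi_2(u)+\sum_i\sigma_ix_i^2 .$$

The function $\varphi_1+\lambda\varphi_2$ is convex for $\lambda\in I_{PSD}$. Writing $w_i=x_i^2+q_i(u)$, we distinguish four cases.

- If both indices are active, take
$$q_1=\frac{\varphi_1+\lambda_2\varphi_2}{\lambda_2-\lambda_1},\qquad q_2=\frac{\varphi_1+\lambda_1\varphi_2}{\lambda_2-\lambda_1}.$$
Then $F_1=\lambda_2w_2-\lambda_1w_1-a_1x_1-a_2x_2$ and $F_2=w_1-w_2$.
- If only 1 is active, then $B\succeq0$. Take $q_1=\varphi_2$. Then $F_1=(\varphi_1+\lambda_1\varphi_2)(u)-\lambda_1w_1-a_1x_1$ and $F_2=w_1$.
- If only 2 is active, then $C\succeq0$. Take $q_2=\varphi_1/\lambda_2$. Then $F_1=\lambda_2w_2-a_2x_2$ and $F_2=(\varphi_1+\lambda_2\varphi_2)(u)/\lambda_2-w_2$.
- If neither is active, then $F_j=\varphi_j$ is already convex.

Let $M$ be defined by $F_1\le t$, $F_2\le0$, and $\zeta(u)+\sum_ix_iy_i\in X$. It is closed and convex. It is preserved when $x$ increases, because each $y_i$ is a recession direction of $X$. The bounds on the coefficients follow from the displayed formulas. □

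For a $k$-foldable set $\Omega$, let $\Omega_+=\Omega\cap\{x\ge0\}$, and define

$$\Phi(x,u)=(x^2+q(u),\,u),\qquad D=\Phi(\Omega_+).$$

For $p=(w,u)\in D$, put

$$g_i(p)=w_i-q_i(u),\qquad \rho(p)=\prod_{i=1}^kg_i(p)^{-1/2}.$$

Each $g_i$ is concave and nonnegative on $D$. On each open orthant of $x$, the map $\Phi$ is injective with Jacobian $\prod_i2|x_i|$. Volume therefore transforms by

$$dx\,du=2^{-k}\rho(p)\,dp. \tag{1}$$

**Lemma 2.2.** *If $(x,u)\in\Omega$, then $(|x|,u)\in\Omega$. Hence $\Phi(\Omega)=D$. The set $D$ is convex, and membership in $D$ can be decided with one query to $\Omega$.*

**Proof.** Replacing $x$ by $|x|$ does not decrease $x$ and preserves $x^2+q(u)$, which proves the first claim. A point $p=(w,u)$ lies in $D$ exactly when $g(p)\ge0$ and $(\sqrt{g(p)},u)\in\Omega$. The latter means $(\sqrt{g(p)},u,w)\in M$.

Take a convex combination $\bar p=(\bar w,\bar u)$ of two points of $D$. The same combination of the corresponding points of $M$ is some $(\bar x,\bar u,\bar w)\in M$. Concavity gives $g(\bar p)\ge0$ and $\sqrt{g(\bar p)}\ge\bar x$. Thus $\bar p\in D$. □

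It is tempting to sample $D$ uniformly and reweight by $\rho$, or to use rejection from the convex relaxation of [12]. Both can take exponential time.

**Example 2.1.** Let $X=\mathbb R^2$, $f_1=(1+\kappa)x_2^2-x_1^2$, $f_2=x_1^2-x_2^2$, and $t=\kappa>0$. Condition 2.1 holds with $I_{PSD}=[1,1+\kappa]$, and $L=O(\log(1/\kappa))$ as $\kappa\to0$. The set $D$ is the triangle with vertices $(0,0)$, $(0,\kappa/(1+\kappa))$, and $(1,1)$. At height $w_2\ge\kappa$ its width is $\kappa(1-w_2)$, and (1) gives $\operatorname{vol}\Omega(t)\sim\kappa\ln(1/\kappa)$.

Asymptotically half of this volume comes from $w_2\le\sqrt\kappa$, which is only an $O(\sqrt\kappa)$ fraction of $D$. The relaxed sublevel set $\{f_1+\lambda_if_2\le t,\ i=1,2\}$ is the whole square $[-1,1]^2$.

### 2.3. Sampling Sets with at Most Two Folds

In this subsection, $\Omega$ is any $k$-foldable set with $k\le2$. It is given by $q$, a membership oracle, and balls $\mathbb B(z_0,r)\subseteq\Omega\subseteq\mathbb B(0,R)$, where we may take $r\le1\le R$. Here $2^L$ bounds $n$, $R$, $1/r$, and the coefficients of $q$. Lemma 2.1 covers $k=0$, so the two lemmas below assume $k\ge1$.

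We first find a center from which $\rho$ can be controlled.

**Lemma 2.3.** *In time polynomial in $n$ and $L$, we can find a point $o$ and radii $r'=2^{-O(L)}$, $R'=2^{O(L)}$ such that $\mathbb B(o,r')\subseteq D\subseteq\mathbb B(o,R')$, $\rho(o)<\infty$, and*

$$\rho(p)\ge\frac{\rho(o)}6,\qquad \rho\big(o+s(p-o)\big)\le\frac{\rho(o)}{1-s}\qquad(p\in D,\ 0\le s<1). \tag{2}$$

**Proof.** Write $z_0=(x^0,u^0)$ and set $\bar x_i=|x_i^0|+r/4$. Suppose that $\|x-\bar x\|_\infty\le r/4$ and $\|u-u^0\|\le r/4$. After sign changes in $x$, the point $(x,u)$ is within $3r/4$ of $z_0$. By Lemma 2.2, $(x,u)\in\Omega_+$.

Let $\Lambda=2^{O(L)}$ be a Lipschitz constant of each $q_i$ on $\mathbb B(0,R+1)$, and let $p_0=\Phi(\bar x,u^0)$. If $\|p-p_0\|\le r^2/(16(1+\Lambda))$, then $|g_i(p)-\bar x_i^2|\le r^2/16$. Hence $g_i(p)\ge0$ and $|\sqrt{g_i(p)}-\bar x_i|\le r/4$, so $p\in D$. Also, $D$ is compact and has diameter $2^{O(L)}$.

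Because $r^2/16\le\max_Dg_i\le R^2$, part 3 of Lemma 2.1 yields $p_i\in D$ with $g_i(p_i)\ge\frac12\max_Dg_i$. If $k=1$, put $p_2=p_0$. Let $o=(p_0+p_1+p_2)/3$. Convexity of $D$ gives the inner ball around $o$. Concavity and nonnegativity of $g_i$ give

$$g_i(o)\ge\tfrac16\max_Dg_i,\qquad g_i\big(o+s(p-o)\big)\ge(1-s)g_i(o).$$

These imply (2), because $k/2\le1$. □

We next cut off a very thin boundary layer of $D$. Put

$$\eta=\frac\varepsilon8\Big(\frac r{R\sqrt n}\Big)^n,\qquad \delta=\frac{\varepsilon\eta^2}{16nR^2},\qquad \ell=\ln\frac1\delta=O\Big(nL+\log\frac1\varepsilon\Big).$$

For a unit vector $\theta$, let $\tau^*(\theta)=\max\{\tau:o+\tau\theta\in D\}$. Bisection of $[0,R']$ down to length $\delta r'$ uses $O(\ell+L)$ queries and returns $\tau(\theta)\in[(1-\delta)\tau^*(\theta),\tau^*(\theta)]$. This value is a measurable function of $\theta$ alone. Define

$$D_\delta=\{o+s\tau(\theta)\theta:\|\theta\|=1,\ 0\le s\le1-\delta\},\qquad \Omega_\delta=\Omega\cap\Phi^{-1}(D_\delta).$$

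Because $D_\delta\supseteq o+(1-2\delta)(D-o)$, we have

$$\operatorname{vol}(D\setminus D_\delta)\le2n\delta\operatorname{vol}D\le\tfrac14\operatorname{vol}D. \tag{3}$$

A *trial* consists of three steps.

1. Draw $\xi$ uniformly from $D$ and put $\theta=(\xi-o)/\|\xi-o\|$. Fail if $\|\xi-o\|>\tau(\theta)$.
2. Put $s=1-\delta^U$, with $U$ uniform on $[0,1]$, and $p=o+s\tau(\theta)\theta$. Continue with probability $s^{n-1}(1-s)\rho(p)/\rho(o)$, and otherwise fail.
3. Write $p=(w,u)$ and put $x_i=\pm\sqrt{g_i(p)}$ with independent fair signs. Output $(x,u)$ if it lies in $\Omega$, and otherwise fail.

The probability in step 2 is at most one by (2).

**Lemma 2.4.** *Let $Z=n\ell\rho(o)\operatorname{vol}D$. For every measurable set $E$, a trial outputs a point of $E$ with probability $\operatorname{vol}(E\cap\Omega_\delta)/Z$. A trial succeeds with probability at least $1/(32n\ell)$. Moreover, $\operatorname{vol}\Omega_\delta\ge(1-\varepsilon)\operatorname{vol}\Omega$.*

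**Proof.** In the coordinates $p=o+s\tau(\theta)\theta$, we have $dp=\tau(\theta)^ns^{n-1}\,ds\,d\theta$, where $d\theta$ is surface measure on the unit sphere. Step 1 passes with direction in $d\theta$ with probability $\tau(\theta)^n\,d\theta/(n\operatorname{vol}D)$. The variable $s$ has density $1/(\ell(1-s))$ on $[0,1-\delta]$. The point passed to step 3 is therefore distributed on $D_\delta$ according to

$$\frac{\tau(\theta)^n\,d\theta}{n\operatorname{vol}D}\cdot\frac{ds}{\ell(1-s)}\cdot\frac{s^{n-1}(1-s)\rho(p)}{\rho(o)}=\frac{\rho(p)\,dp}{Z}.$$

Each sign pattern has probability $2^{-k}$, so (1) proves the first claim. Counting only the orthant $x\ge0$, and using (2) and (3), we get

$$\operatorname{vol}\Omega_\delta\ge\frac14\int_{D_\delta}\rho\ge\frac14\cdot\frac{\rho(o)}6\cdot\frac34\operatorname{vol}D=\frac{Z}{32n\ell}.$$

For the last claim, the points of $\Omega$ with $\min_i|x_i|\le\eta$ have volume at most

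$$4\eta(2R)^{n}=\frac\varepsilon2\Big(\frac{2r}{\sqrt n}\Big)^n\le\frac\varepsilon2\operatorname{vol}\Omega .$$

At all other points, $\rho\circ\Phi\le\eta^{-2}$. By (1) and (3), those outside $\Omega_\delta$ have volume at most $2n\delta\eta^{-2}\operatorname{vol}D$. The Jacobian of $\Phi$ is at most $4R^2$ on $\Omega$, so $\operatorname{vol}D\le4R^2\operatorname{vol}\Omega$. This second part is thus also at most $\frac\varepsilon2\operatorname{vol}\Omega$. □

**Theorem 2.1.** *Let $\Omega$ be $k$-foldable with $k\le2$, and given as at the start of this subsection.*

1. *An $\varepsilon$-sample from the uniform distribution on $\Omega$ can be drawn in time polynomial in $n$, $L$, and $\log(1/\varepsilon)$.*
2. *An $\varepsilon$-estimate of $\operatorname{vol}\Omega$ can be computed, with probability at least $3/4$, in time polynomial in $n$, $L$, and $1/\varepsilon$.*

**Proof.** Run $T=\lceil32n\ell\ln(1/\varepsilon)\rceil$ trials and return the first output, or $z_0$ if there is none. By Lemma 2.4, all trials fail with probability at most $\varepsilon$. Otherwise the output is uniform on $\Omega_\delta$, which is within $\varepsilon$ of uniform on $\Omega$. Replacing each draw in step 1 by an $(\varepsilon/T)$-sample from Lemma 2.1 changes the law by at most $\varepsilon$. We obtain a $3\varepsilon$-sample.

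The success probability of a trial is $\alpha=\operatorname{vol}\Omega_\delta/Z\ge1/(32n\ell)$. By Chebyshev's inequality, the success frequency in $T'=O(n\ell/\varepsilon^2)$ trials is an $\varepsilon$-estimate of $\alpha$ with probability at least $9/10$. Using $1/(20T')$-samples in step 1 lowers this probability by at most $1/20$. Lemma 2.1 gives an $\varepsilon$-estimate of $Z$ with probability at least $9/10$. With probability at least $3/4$, the product of the two estimates is an $O(\varepsilon)$-estimate of $\operatorname{vol}\Omega$. Rescaling $\varepsilon$ completes the proof. □

### 2.4. Uniform and Gibbs Measures for the GETRS

We can now prove the main result for (P). The case $\beta=0$ gives uniform sampling and volume.

**Theorem 2.2.** *Suppose that Condition 2.1 and Assumption 2.1 hold, and let $\beta\ge0$.*

1. *An $\varepsilon$-sample from the density proportional to $\exp(-\beta f_1)$ on $\Omega(t)$ can be drawn in time polynomial in $n$, $L$, $\log(1+\beta)$, and $\log(1/\varepsilon)$.*
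2. *An $\varepsilon$-estimate of $\int_{\Omega(t)}\exp(-\beta f_1)$ can be computed, with probability at least $3/4$, in time polynomial in $n$, $L$, $\log(1+\beta)$, and $1/\varepsilon$.*

**Proof.** Pass to the coordinates of Proposition 2.1. This multiplies volumes by a known constant and changes the radii by factors $2^{O(L)}$. For $\beta=0$, Theorem 2.1 applies directly. For $\beta>0$, replace $L$ by $L+\log_2(1+\beta)$.

The function $\psi(p)=F_1(\sqrt{g(p)},u,w)$ is convex on $D$, because $F_1$ is convex and nonincreasing in $x$. Also, $f_1\ge\psi\circ\Phi$ on $\Omega(t)$, with equality when $x\ge0$. By Lemma 2.1, find $p^*\in D$ with $\beta\psi(p^*)\le\min_D\beta\psi+1$, and put

$$h=\beta f_1-\beta\psi(p^*)+1.$$

Then $0\le h\le H_0$ on $\Omega(t)$, for a known $H_0=2^{O(L)}$ with $H_0\ge 1$.

Shrink $\mathbb B(o,r')$ toward $p^*$ by the factor $1/H_0$. By convexity of $\psi$, we have $h\le2$ on the preimage of the resulting ball in $\{x\ge0\}$. At the center of that ball, $g_i\ge g_i(o)/H_0\ge2^{-O(L)}$. Because $\Phi$ is $2^{O(L)}$-Lipschitz within distance one of $\Omega(t)$, the preimage contains a known ball $\mathbb B'$ of radius $2^{-O(L)}$. Thus $\int_{\Omega(t)}\exp(-h)\ge2^{-O(nL)}$, whereas $\operatorname{vol}\Omega(t)\le2^{O(nL)}$. For a suitable integer $H=O(nL+\log(1/\varepsilon))$ with $H\ge2$, the region $h>H$ carries at most an $\varepsilon$ fraction of the integral.

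We now approximate the exponential by a polynomial, a device also used in [8]. Let $N=H^2$ and

$$\widehat\Omega=\Big\{(z,v)\in\Omega(t)\times\mathbb R_+^N:\ h(z)\le H,\ \ h(z)+\sum_jv_j\le N\Big\}.$$

This set is $k$-foldable, with $v$ adjoined to $u$. It contains $\mathbb B'\times[0,1/2]^N$ and satisfies $\|v\|\le N$, so Theorem 2.1 applies. Its fiber over a point $z$ with $h(z)\le H$ has volume $(N^N/N!)(1-h(z)/N)^N$. Because $-a-a^2\le\ln(1-a)\le-a$ for $0\le a\le1/2$,

$$\exp(-h-1)\le(1-h/N)^N\le\exp(-h)\qquad(0\le h\le H).$$

Draw $(z,v)$ uniformly from $\widehat\Omega$, and accept $z$ with probability $\exp(-h(z)-1)/(1-h(z)/N)^N$. This probability lies in $[\exp(-1),1]$. An accepted point has the desired law conditioned on $h\le H$. The overall acceptance probability $\alpha$ satisfies

$$\alpha\operatorname{vol}\widehat\Omega=\frac{N^N}{N!}\int_{\Omega(t)\cap\{h\le H\}}\exp(-h-1).$$

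Both claims follow as in the proof of Theorem 2.1. For the second, take the median of a constant number of estimates of $\operatorname{vol}\widehat\Omega$ to raise its success probability to $9/10$. □

**Remark 2.1.** The proof also covers two variants, provided that inner and outer balls are given for the modified set. If $\lambda_1>0$, then $F_2$ is linear in $w$, so a lower bound on $f_2$ may be added. The objective may also be a finite maximum of quadratics with a common Hessian, under condition 2.3 of [12] and with all their coefficients counted in $L$. Each piece then differs from $F_1$ only by an affine function of $u$ and by its coefficients $a_i\ge0$.

## 3. Three Folds and Diagonal QCQPs

For general $k$, the upper bound in (2) becomes $\rho(o)(1-s)^{-k/2}$, whose integral diverges like a power when $k\ge3$. We show that this reflects a real obstacle.

Let $\nu\ge3$, $\mu=\nu-1/2$, and $0<\kappa\le1/8$. Let $P$ be a polytope with $[-2/3,2/3]^\nu\subseteq P\subseteq[-1,1]^\nu$. For $(x,u)\in\mathbb R^k\times\mathbb R^\nu$, put $\Delta_i=\mu-x_i^2-\|u\|^2$, and consider

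$$\min\ \sum_{i=1}^k\Delta_i+\frac\kappa\nu\|u\|^2\quad\text{s.t.}\quad\Delta_i\ge0\ \ (i=1,\dots,k),\qquad u\in P. \tag{4}$$

The optimal value is zero, attained at $u=0$ and $x_i=\sqrt\mu$. Let $S(P)$ be the sublevel set at level $2\kappa$. It is $k$-foldable with $q_i(u)=\|u\|^2$, and it lies in $\mathbb B(0,k\nu)$.

There is also an explicit inner ball. Choose a rational $\bar x>0$ with $\mu-\bar x^2\in[\kappa/(3k),2\kappa/(3k)]$. Within distance $r=\kappa/(9k\nu)$ of $(\bar x,\dots,\bar x,0)$, each $\Delta_i$ changes by at most $2\sqrt\nu\,r+r^2\le\kappa/(3k)$. Hence $0\le\Delta_i\le\kappa/k$ there, and this ball lies in $S(P)$.

For $\omega\in\{\pm1\}^\nu$, let $\mathcal C_\omega=\{u:0\le\omega_ju_j\le1\text{ for all }j\}$. Put

$$V=\frac{2^\nu(4\kappa)^k}{k!},\qquad G=\kappa\,(32\nu)^{-\nu}(32\kappa)^{-k/2}.$$

**Lemma 3.1.**

1. *If $J\subseteq[\nu-\frac34,\nu-\frac14]$ is an interval of length $|J|$, then $\operatorname{vol}\{u\in\mathcal C_\omega:\|u\|^2\in J\}\ge|J|(16\nu)^{-\nu}$.*
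2. *The part of $S(P)$ with $\|u\|^2\le\nu-1$ has volume at most $V$.*
3. *If $P$ contains some $\mathcal C_\omega$, then $\operatorname{vol}S(P)\ge GV$.*

**Proof.** For part 1, take $\omega=(1,\dots,1)$ and fix $u_2,\dots,u_\nu\in[1-1/(16\nu),1]$. Their squares sum to a number in $[\nu-\frac98,\nu-1]$. The admissible values of $u_1^2$ form a subinterval of $[0,1]$ of length $|J|$, so those of $u_1$ form an interval of length at least $|J|/2$. Integrating over $u_2,\dots,u_\nu$ proves the bound.

For $u\in P$, let $g=\mu-\|u\|^2$. The fiber of $S(P)$ over $u$ has volume

$$\int\prod_{i=1}^k(g-\Delta_i)^{-1/2}\,d\Delta\quad\text{over}\quad\Big\{0\le\Delta_i\le g,\ \ \sum_i\Delta_i\le2\kappa-\frac\kappa\nu\|u\|^2\Big\}.$$

The bound on the sum lies in $[\kappa,2\kappa]$. If $\|u\|^2\le\nu-1$, then $g-\Delta_i\ge1/4$, and the fiber has volume at most $2^k(2\kappa)^k/k!$. Because $\operatorname{vol}P\le2^\nu$, part 2 follows.

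If $g\in[\kappa,2\kappa]$, the domain contains the simplex $\{\Delta\ge0,\ \sum_i\Delta_i\le\kappa\}$. The fiber then has volume at least $(2\kappa)^{-k/2}\kappa^k/k!$. By part 1, such points $u\in\mathcal C_\omega$ have volume at least $\kappa(16\nu)^{-\nu}$. The product of these two bounds is $GV$. □

Our first consequence shows that Theorem 2.1 fails for $k=3$, without any complexity assumption.

**Theorem 3.1.** *For every $n\ge6$ there is a family of $3$-foldable subsets of $\mathbb R^n$, with common $q,z_0,r,R$ and with $L=O(n\log n)$, that has the following property. Any randomized membership oracle algorithm that performs one of the following tasks for every member needs at least $2^{n-5}-1$ queries in the worst case:*

1. *approximating the volume within a factor of $2$ with probability at least $3/4$;*
2. *drawing a $\frac12$-sample from the uniform distribution.*

**Proof.** Take $k=3$ and $\nu=n-3$. Then $G=32^{-3/2}(32\nu)^{-\nu}\kappa^{-1/2}$, so $G>4$ for some $\kappa=2^{-O(n\log n)}$. Let

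$$P_0=\{u\in[-1,1]^\nu:\omega^Tu\le\nu-1\text{ for all }\omega\in\{\pm1\}^\nu\}.$$

Let $P_\omega$ be obtained by dropping the single inequality indexed by $\omega$. These polytopes contain $[-2/3,2/3]^\nu$. On $P_0$ we have $\|u\|^2\le\|u\|_1\le\nu-1$, whereas $P_\omega\supseteq\mathcal C_\omega$. By Lemma 3.1, $\operatorname{vol}S(P_\omega)>4\operatorname{vol}S(P_0)$.

The sets $E_\omega=S(P_\omega)\setminus S(P_0)$ are pairwise disjoint, because $\omega^Tu>\nu-1$ forces $u$ to have sign pattern $\omega$. Run an algorithm with at most $T$ queries on $S(P_0)$, and count a sampled output as one more query. For some $\omega$, it meets $E_\omega$ with probability at most $(T+1)2^{-\nu}$. Until it does so, its runs on $S(P_0)$ and $S(P_\omega)$ agree.

For the first task, the acceptable answers for the two sets are disjoint, so the runs must differ with probability at least $1/2$. For the second, $E_\omega$ is more than $3/4$ of $S(P_\omega)$, so the output on $S(P_\omega)$ must lie in $E_\omega$ with probability at least $1/4$. In both cases, $T+1\ge2^{\nu-2}$. □

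We turn to explicitly given programs. Consider minimizing $h_0$ subject to $h_1,\dots,h_m\le0$, where $h_i(z)=z^TQ_iz+l_i^Tz+\text{constant}$ and every $Q_i$ is diagonal. The feasibility number $f'$ of [12] counts the indices $j$ for which at least one of two systems is solvable. The first, due to Burer and Ye [4], asks for a diagonal matrix $Y$ and a scalar $y$ with

$$Q_0\bullet Y+l_{0j}y=-1,\qquad Q_i\bullet Y+l_{ij}y\le0\ \ (i\ge1),\qquad Y_{j'j'}\ge0\ \ (j'\ne j). \tag{5}$$

The second asks for scalars $Y$ and $y$ with

$$(Q_i)_{jj}Y+l_{ij}y\le0\ \ (i\ge0),\qquad Y<0\ \text{ or }\ y\ne0. \tag{6}$$

**Condition 3.1.** *The program is feasible, its SDP relaxation is strictly feasible, $Q_0+\sum_{i\ge1}\gamma_iQ_i\succ0$ for some $\gamma\ge0$, and $f'=n$.*

Jiang and Li [12, theorem 3.2] showed that Condition 3.1 makes the SDP relaxation exact. Like Condition 2.1, the requirement $f'=n$ does not involve the right-hand sides. It does not, however, make volume tractable.

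**Theorem 3.2.** *Consider diagonal QCQPs with rational data that satisfy Condition 3.1, given with a level and with balls inside and around the sublevel set.*

1. *For every fixed $a>0$, approximating the volume of the sublevel set within a factor of $2^{n^a}$ is NP-hard, even if all but three constraints are linear.*
2. *If the number of quadratic constraints is unrestricted, approximation within a factor of $2^{n/3}$ is NP-hard, even if the coefficients are integers and both they and $R/r$ are polynomially bounded in $n$.*

**Proof.** We use an encoding of the kind that is standard for norm maximization; see, for example, Bodlaender et al. [3]. Take a 3-SAT formula in $\nu$ variables, with three distinct variables in each clause. Read its literals as $u_j$ or $-u_j$. Let $P$ consist of the points of $[-1,1]^\nu$ at which the literals of each clause sum to at least $-2$. Then $P\supseteq[-2/3,2/3]^\nu$.

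If $\omega$ is a satisfying assignment, then $P\supseteq\mathcal C_\omega$. If the formula is unsatisfiable, then for every $u\in P$ some clause has three nonpositive literals. Their absolute values sum to at most $2$, so $\|u\|^2\le\nu-1$. By Lemma 3.1, $\operatorname{vol}S(P)\ge GV$ in the first case and $\operatorname{vol}S(P)\le V$ in the second.

For part 1, take $k=3$ and $\kappa=2^{-\operatorname{poly}(\nu)}$ so that $G>4^{n^a}$. For part 2, take $k=\nu^2$ and $\kappa=1/128$, and clear denominators. Then $G=2^{k-7}(32\nu)^{-\nu}>4^{n/3}$ for large $\nu$.

It remains to check Condition 3.1 for (4). The origin is strictly feasible, and hence so is the SDP relaxation. Adding twice each constraint function $-\Delta_i$ to the objective gives the positive definite quadratic part $\|x\|^2+(k+\kappa/\nu)\|u\|^2$. No linear term contains $x_i$, so $(Y,y)=(0,1)$ solves (6) for its index.

For the index of $u_j$, take $y=0$. Let $Y$ have the entry $-\nu/\kappa$ at $u_j$, the entry $\nu/\kappa$ at every $x_i$, and zeros elsewhere. Every constraint gives $Q_i\bullet Y=0$, and the objective gives $-1$. Thus (5) holds, and $f'=n$. □

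Part 1 uses coefficients with polynomially many digits, so it is a hardness result in the weak sense.

Finally, Condition 2.1 cannot be replaced by exactness of the SDP relaxation of the given instance.

**Proposition 3.1.** *Approximating $\operatorname{vol}\Omega(t)$ within a factor of $2^{\sqrt n}$ is NP-hard for ETRS instances with an exact SDP relaxation, even when an optimal solution and balls inside and around $\Omega(t)$ are given.*

**Proof.** Take $P$ from the proof of Theorem 3.2, and let $N=\nu^4$. For $(x,u,v)\in\mathbb R\times\mathbb R^\nu\times\mathbb R^N$, write $\alpha=1-x/\nu$ and set

$$X=\{0\le x\le\nu,\ u\in\alpha P,\ v\in[0,\alpha/N]^N\},$$

$$f_1=-2x^2-\|u\|^2,\qquad f_2=x^2+\|u\|^2+\|v\|^2-\nu^2,\qquad t=-\mu.$$

The polytope $X$ is a pyramid with apex $(\nu,0,0)$, and it lies in the ball $f_2\le0$. We have $f_1+2f_2\ge-2\nu^2$ everywhere, and $f_1=-2\nu^2$ at the apex. Hence the apex is optimal and the SDP relaxation is exact. The ball of radius $1/(8N)$ centered at $x=\nu/2$, $u=0$, $v_j=1/(4N)$ lies in $\Omega(t)$.

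If the formula is unsatisfiable, then $\|u\|^2\le\nu-1$ on $X$, so $x\ge1/2$ on $\Omega(t)$. Therefore

$$\operatorname{vol}\Omega(t)\le\nu\,2^\nu N^{-N}\exp\big(-N/(2\nu)\big).$$

Suppose instead that $\omega$ satisfies it. Take $0\le x\le1/(8N)$ and $u=\alpha u'$, where $u'\in\mathcal C_\omega$ and $\|u'\|^2\in[\nu-\frac38,\nu-\frac14]$. Then $\|u\|^2\ge\nu-\frac38-\frac1{4N}\ge\mu$ and $\alpha^{\nu+N}\ge1/2$. Part 1 of Lemma 3.1 gives

$$\operatorname{vol}\Omega(t)\ge\frac{(16\nu)^{-\nu}N^{-N}}{128N}.$$

The ratio of the two bounds is $\exp(\nu^3/2-O(\nu\log\nu))$, which exceeds $4^{\sqrt n}$ for large $\nu$. □

## 4. Conclusions

The recession condition for the GETRS folds every sublevel set onto a convex set, with at most one fold for each endpoint of $I_{PSD}$. Under Assumption 2.1, this gives polynomial-time sampling and integration in the oracle model. It matters that an interval has only two endpoints, because no such algorithm exists for three folds. The two exactness conditions of Jiang and Li thus differ sharply for integration: the one for the GETRS makes it tractable, whereas under the one for diagonal QCQPs it is NP-hard.

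We have not settled the complexity of volume approximation under Condition 3.1 with exactly two quadratic constraints. We have also not treated the case where $I_{PSD}$ is a singleton, or carried out a bit-level analysis of the sampler.

## References

[1] Abbasi-Yadkori Y, Bartlett P, Gabillon V, Malek A (2017) Hit-and-run for sampling and planning in non-convex spaces. *Proc. 20th Internat. Conf. Artificial Intelligence Statist.*

[2] Ben-Tal A, Teboulle M (1996) Hidden convexity in some nonconvex quadratically constrained quadratic programming. *Math. Programming* 72(1):51–63.

[3] Bodlaender HL, Gritzmann P, Klee V, van Leeuwen J (1990) Computational complexity of norm-maximization. *Combinatorica* 10(2):203–225.

[4] Burer S, Ye Y (2020) Exact semidefinite formulations for a class of (random and non-random) nonconvex quadratic programs. *Math. Programming* 181(1):1–17.

[5] Calès L, Chalkis A, Emiris IZ, Fisikopoulos V (2018) Practical volume computation of structured convex bodies, and an application to modeling portfolio dependencies and financial crises. arXiv:1803.05861.

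[6] Chandrasekaran K, Dadush D, Vempala S (2009) Thin partitions: Isoperimetric inequalities and sampling algorithms for some nonconvex families. arXiv:0904.0583.

[7] Dyer M, Frieze A, Kannan R (1991) A random polynomial-time algorithm for approximating the volume of convex bodies. *J. ACM* 38(1):1–17.

[8] Ge R, Lee H, Lu J, Risteski A (2020) Efficient sampling from the Bingham distribution. arXiv:2010.00137.

[9] Grötschel M, Lovász L, Schrijver A (1988) *Geometric Algorithms and Combinatorial Optimization* (Springer, Berlin).

[10] Ho-Nguyen N, Kılınç-Karzan F (2017) A second-order cone based approach for solving the trust-region subproblem and its variants. *SIAM J. Optim.* 27(3):1485–1512.

[11] Jeyakumar V, Li G (2014) Trust-region problems with linear inequality constraints: Exact SDP relaxation, global optimality and robust optimization. *Math. Programming* 147(1–2):171–206.

[12] Jiang R, Li D (2022) Exactness conditions for semidefinite programming relaxations of generalization of the extended trust region subproblem. *Math. Oper. Res.*, doi:10.1287/moor.2022.1305.

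[13] Locatelli M (2016) Exactness conditions for an SDP relaxation of the extended trust region problem. *Optim. Lett.* 10(6):1141–1151.

[14] Lovász L, Vempala S (2006) Hit-and-run from a corner. *SIAM J. Comput.* 35(4):985–1005.

[15] Vempala SS, Wibisono A (2026) The geometry of efficient nonconvex sampling. arXiv:2603.25622.

[16] Wang AL, Kılınç-Karzan F (2022) The generalized trust region subproblem: Solution complexity and convex hull results. *Math. Programming* 191(2):445–486.
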